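\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Goal Colors in Risk-Averse $\omega$-regular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an $\omega$-regular specification is bound to be violated in a Markov decision process (MDP), a policy can still declare goals along its run and keep the \emph{risk} of missing the next goal small. The goals are \emph{sound} if every run with infinitely many of them satisfies the specification. Ehlers, Moarref, and Topcu enforce soundness by a \emph{goal color} that may be decreased only boundedly often.

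We determine what this restriction costs. In a parity MDP with $n$ states and $h$ even colors in which sound goals achieve risk $\eps\le 1/n$, goal colors achieve risk $O((n\eps)^{1/h})$. With at most $k\ge1$ decreases, the exponent becomes $(1+\dots+h^{k-1})/(1+\dots+h^{k})$. For $h\ge2$ and sufficiently large $n$, both bounds are tight up to absolute constants, already for Markov chains. The exponent $1/h$ is a property of the specification: if the specification needs $h\ge 2$ even colors, then no fixed deterministic parity automaton for it gives a better one. Finally, we compute sound goals whose risk is within a factor of $n$ of the optimum in polynomial time, and show that a factor of $n^{1-\eta}$, for any fixed $\eta>0$, would put parity games in polynomial time.
\end{abstract}

\section{Introduction}

A robot that has a small chance of crashing in every step will crash eventually. All of its controllers then satisfy an infinite-horizon specification with probability $0$, although some are far more useful than others. Ehlers, Moarref, and Topcu~\cite{EMT} proposed a way to compare them. A policy marks some points of its execution as \emph{goals}, and it is $p$-risk-averse if from the start and from each goal, it reaches another goal with probability at least $p$. We call $1-p$ the \emph{risk}.

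Goals must have something to do with the specification. The requirement that motivates the definition in~\cite{EMT} is that every run with infinitely many goals is accepting. We call this \emph{soundness}. The formal definition asks for more. The policy maintains an even \emph{goal color}, which has to exceed each odd color when it is visited, which the color of each goal has to match or exceed, and which may be decreased only a bounded number of times. The synthesis problem of~\cite{EMT} asks for the best policy of this form. This leaves the question of how far such a policy can be from the best sound one.

In this paper, we answer this question. Consider parity MDPs with $n$ states and $h$ even colors in which some sound policy has risk at most $\eps\le1/n$. We show that for $h\ge2$ and sufficiently large $n$, the worst case of the optimal risk with goal colors is
\[
\Theta\big((n\eps)^{1/h}\big)\quad\text{in general, and}\quad
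\Theta\Big((n\eps)^{\frac{h^k-1}{h^{k+1}-1}}\Big)\quad\text{with at most $k\ge1$ decreases.}
\]
The constants do not depend on any of the four parameters (Theorems~\ref{thm:upper}--\ref{thm:lowerk}). So goal colors can lose all but a $1/h$ fraction of the digits of reliability, and apart from the dependence on $n$, they cannot lose more. The loss affects the actions chosen, and not only the number reported. We give an MDP with six states and one fairness condition in which the optimally risk-averse policy crashes after about $1100$ steps on average, while another policy lasts for a million.

One might hope to avoid the loss by translating the specification into a better automaton. Our lower bound rules this out, as it holds for \emph{every} fixed deterministic parity automaton whose language needs $h$ even colors. The root can be avoided by dropping goal colors, however. We give a polynomial-time algorithm that finds sound goals with at most $n$ times the optimal risk (Theorem~\ref{thm:algorithm}). When the number of colors is unrestricted, improving this factor to $n^{1-\eta}$ is at least as hard as solving parity games (Theorem~\ref{thm:hard}).

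\section{Related Work}

The closest work is~\cite{EMT}, from which we take the notions of goals, goal colors, and risk-averseness. It gives a fixpoint algorithm for the criterion with goal colors and shows that optimal policies need memory. It does not compare this criterion with soundness, and we are not aware of any earlier upper or lower bound on the gap between the two.

A condition like soundness already appears in the \emph{obligation games} of Chatterjee and Piterman~\cite{CP}. There, certain configurations carry probability thresholds, and plays that meet infinitely many of them must be winning. The obligations are part of the input, whereas goals are chosen by the policy. Parity conditions that must hold on all runs have also been combined with probabilistic objectives in MDPs~\cite{BRR,BKW}. These problems inherit the difficulty of parity games because random choices act as an adversary. Our hardness proof uses the same idea and adds an approximation gap. Parity games can be solved in quasi-polynomial time~\cite{CJKLS}, and we know of no polynomial-time algorithm for them.

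Our lower bound for arbitrary automata builds on the \emph{flowers} of Niwi\'nski and Walukiewicz~\cite{NW}. Associating colors with probabilities on separate scales is familiar from reductions of parity games to simple stochastic games~\cite{CF}. The analysis of our algorithm adapts the fact that some state of an $n$-state Markov chain has expected return time at most $n$, which follows from Kac's formula~\cite{Kac}.

\section{Preliminaries}

\paragraph{Parity MDPs}
A \emph{parity MDP} $\M=(S,A,P,C,s_0)$ has finite sets of states $S$ and actions $A$, an initial state $s_0$, and a coloring $C:S\to\NN$. Every state $s$ has at least one enabled action $a$, for which $P(s,a)$ is a distribution over $S$. If there is only one action, $\M$ is a \emph{parity Markov chain}. As in the definition of risk-averseness in~\cite{EMT}, a \emph{policy} $f$ maps each finite state sequence to an enabled action. A \emph{trace} of $f$ is a finite or infinite state sequence in which every step has positive probability under $f$. Traces start in $s_0$ unless stated otherwise. An infinite trace is \emph{accepting} if the highest color that it visits infinitely often is even, and \emph{rejecting} otherwise. The \emph{color of a finite path} with at least one step is the highest color visited after its first position.

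\paragraph{Parity automata and flowers}
Parity MDPs arise as products of an MDP whose states are labeled by letters with a deterministic parity automaton $\A$. The automaton reads the label of each state that the MDP moves to, and the resulting automaton state supplies the color. We keep only the reachable states of automata and products. The \emph{even index} of an $\omega$-regular language is the least number of distinct even colors in a deterministic parity automaton for it.

A \emph{$(0,d)$-flower} in $\A$ consists of a state $q$ and nonempty words $w_0,\dots,w_d$ that each lead from $q$ to $q$, such that the highest colors $c_0,\dots,c_d$ on these loops satisfy $c_0<\dots<c_d$ and $c_i\equiv i\pmod 2$. We use the following theorem from~\cite{NW} (see also~\cite[Theorem~2.1]{Murlak}): $\A$ is equivalent to a deterministic parity automaton with colors in $\{1,\dots,2h-1\}$ if and only if it has no $(0,2h-2)$-flower. In particular, every automaton for a language of even index $h\geq 2$ has a $(0,2h-2)$-flower.

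\paragraph{Games and reachability}
In a finite \emph{parity game}, the players Even and Odd move a token through a colored graph. Even wins an infinite play if it is accepting, and a player who cannot move loses. From each vertex, one of the players has a positional winning strategy~\cite{EJ}. In a finite MDP with rational probabilities, the maximal probability of reaching a set of states, and a positional policy that attains it, can be computed in polynomial time~\cite[Chapter~10]{BK}.

\section{Problem Definition}

\begin{definition}[Risk and soundness]
A \emph{labeled policy} is a policy together with a set of its finite traces, which are called \emph{goals}. Its \emph{risk} is the supremum, over the goals $t$ and the trace $t=s_0$, of the conditional probability given $t$ that no goal occurs strictly after $t$. It is \emph{sound} if each of its infinite traces with infinitely many goals as prefixes is accepting. We write $\rho(\M)$ for the infimum of the risks of sound labeled policies.
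\end{definition}

For a product MDP, $\rho$ depends only on the labeled MDP and on the language of the automaton. We will repeatedly use the following observation. If the risk is less than $1$, then $s_0$ and every goal extend to an infinite trace with infinitely many goals. So a sound policy with risk less than $1$ has no goal that ends in a state from which all infinite traces are rejecting.

\begin{definition}[Goal colors~\cite{EMT}]
\label{def:colors}
A \emph{goal coloring with $k$ decreases} for a labeled policy maps each finite trace $t$ to an even number $l(t)\in\NN$ such that:
\begin{itemize}
\item[(G1)] along every trace, $l$ decreases at most $k$ times;
\item[(G2)] if $t$ is a goal that ends in $s$, then $C(s)$ is even and $C(s)\ge l(t)$;
\item[(G3)] if $t$ ends in $s$ and $C(s)$ is odd, then $l(t)>C(s)$.
\end{itemize}
We write $r_k(\M)$ for the infimum of the risks of labeled policies that have such a coloring, and set $r(\M)=\inf_k r_k(\M)$.
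\end{definition}

The optimal risk-averseness level of~\cite{EMT} is $1-r(\M)$. The definition given there also labels the state sequences that are not traces. This makes no difference, since we can give them a large constant goal color and declare no goals on them.

Goal colors guarantee soundness. On a trace with infinitely many goals, $l$ is eventually constant by (G1) and (G2), and then (G2) and (G3) imply acceptance. Hence $\rho(\M)\le r(\M)\le r_k(\M)$. The first inequality can be far from an equality.

\begin{figure}
\centering
\begin{tikzpicture}[>=latex,font=\small,st/.style={draw,thick,rounded corners,minimum height=6.5mm}]
\node[st] (s) at (0,0) {start: $0$};
\node[st] (i) at (3,1) {idle: $0$};
\node[st] (q) at (7,1) {request: $1$};
\node[st] (g) at (10.5,1) {grant: $2$};
\node[st] (d) at (3,-1) {decoy: $0$};
\node[st] (c) at (7,-1) {crash: $1$};
\draw[thick,->] (-1.4,0) -- (s);
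\draw[thick,->] (s) -- node[above] {$a$} (i);
\draw[thick,->] (s) -- node[below] {$b$} (d);
\draw[thick,->] (i) -- node[below] {$(1-\eps)\gamma$} (q);
\draw[thick,->] (q) -- node[below] {$1$} (g);
\draw[thick,->] (g) to[bend right=22] node[above] {$1$} (i);
\draw[thick,->] (i) -- node[below] {$\eps$} (c);
\draw[thick,->] (d) -- node[below] {$0.0009$} (c);
\end{tikzpicture}
\caption{A parity MDP in which goal colors lead to the wrong action. The numbers in the states are their colors. All remaining probability is on self-loops.}
\label{fig:example}
\end{figure}

\begin{example}
\label{ex:main}
Consider Figure~\ref{fig:example} with $\eps=10^{-6}$ and $\gamma=10^{-3}$. The colors express that the system must not crash, and that infinitely many requests require infinitely many grants. Every trace without a crash is accepting. So it is sound to take action $a$ and to declare a goal at every even-colored state, which gives risk $10^{-6}$.

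These goals have no goal coloring, as each request would force another decrease. A policy with goal colors must eventually either give up at the next request, or wait from one grant to the next. Both options have a risk of about $10^{-3}$, and Lemma~\ref{lem:closed} below gives the lower bound $\gamma/(1+\gamma)>0.0009$. Action $b$ allows risk $0.0009$, so the optimally risk-averse policy takes it. Its expected time until the crash is about $1112$ steps, compared with at least $10^6$ steps for action $a$.
\end{example}

The problem that we study is how large $r(\M)$ and $r_k(\M)$ can be, given $\rho(\M)$, the number of states, and the number of even colors.

\section{Bounding the Price of Goal Colors}

For integers $h,k\ge1$, let $\sigma_0=0$ and $\sigma_{j+1}=h\sigma_j+1$, and define
\[
\alpha(h,k)=\frac{\sigma_k}{\sigma_{k+1}}=\frac{1+h+\dots+h^{k-1}}{1+h+\dots+h^{k}}.
\]
This exponent equals $1/(h+1)$ for $k=1$ and increases to $1/h$ as $k$ grows. The upper and lower bounds use the same sequence of scales. Given $0<x<1$, we set
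\begin{equation}
\label{eq:scales}
\tau=x^{1/\sigma_{k+1}},\qquad \delta=\tau^{\sigma_k}=x^{\alpha(h,k)},\qquad \gamma_j=\delta\,\tau^{-\sigma_{j-1}}\quad(1\le j\le k+1).
\end{equation}
Then $\delta=\gamma_1<\dots<\gamma_{k+1}=1$, and for $1\le j\le k$,
\begin{equation}
\label{eq:identity}
\frac{x}{\gamma_j^h}=\tau^{\sigma_{k+1}-h\sigma_k+h\sigma_{j-1}}=\tau^{\sigma_j}=\frac{\delta}{\gamma_{j+1}}.
\end{equation}

\subsection{From sound goals to goal colors}

We first bring sound policies into a normal form. A \emph{leg} from a state $s$ is a policy started in $s$, together with a rule that decides from the trace since that start when to stop. A leg takes at least one step, and it may fail to stop.

\begin{lemma}
\label{lem:legs}
Let $\rho(\M)<\eps<1$. There are a set $W\subseteq S$ with $s_0\in W$ and one leg from each $s\in W$ such that:
\begin{itemize}
\item each leg stops with probability at least $1-\eps$, and it stops only in $W$;
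\item every nonempty concatenation of stopped traces of these legs that ends in its first state has an even color.
\end{itemize}
\end{lemma}
\begin{proof}
The \emph{outcome} of a stopped trace is the pair of its last state and its color. Consider the following game. In a state $s$, Even chooses the set of all outcomes of some leg from $s$ that stops with probability at least $1-\eps$. This set is nonempty. Odd then chooses an outcome $(s',c)$ from it, color $c$ is visited, and the play continues in $s'$. As there are only finitely many sets of outcomes, this is a finite parity game.

A sound policy with risk at most $\eps$ lets Even win from $s_0$. She maintains a trace $t$ that is $s_0$ or a goal. She offers the leg that follows the policy from $t$ up to the next goal, and extends $t$ by a stopped trace with the outcome that Odd chooses. The resulting infinite trace has infinitely many goals, so it is accepting, and so is the play.

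Even therefore has a positional winning strategy from $s_0$. Let $W$ be the set of states reachable under it, and for each $s\in W$, take a leg that realizes her choice. A closed concatenation with an odd color could be repeated by Odd forever, so there is none.
\end{proof}

The \emph{base policy} runs these legs one after the other. A time at which a leg starts is a \emph{checkpoint}. The behavior after a checkpoint depends only on its state. For $Z\subseteq W$ and $s\in W\setminus Z$, we start the base policy in $s$ and define:
\begin{itemize}
\item $G_Z(s)\in[1,\infty]$ as the expected number of checkpoints in $s$, including the initial one, before the first checkpoint in $Z$;
\item $\kappa_Z(s)$ as the probability that there is never a checkpoint in $Z$.
\end{itemize}
The probability of having another checkpoint in $s$ before any checkpoint in $Z$ is $1-1/G_Z(s)$. If $G_Z$ is finite on all of $W\setminus Z$, then
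\begin{equation}
\label{eq:green}
\kappa_Z(s)\le\eps\sum_{s'\in W\setminus Z}G_Z(s').
\end{equation}
Indeed, there are then almost surely only finitely many checkpoints before the first one in $Z$, so $Z$ can only be missed by a leg that does not stop. Each leg does this with probability at most $\eps$, and the expected number of legs started in $s'$ before a checkpoint in $Z$ is at most $G_Z(s')$.

We now choose new goals for the base policy. A state to which it returns very often can support a fixed goal color for a while. If it returns to no state very often, then~\eqref{eq:green} shows that it can proceed without goals.

\begin{theorem}
\label{thm:upper}
Let $\M$ be a parity MDP with $n$ states and at most $h\ge1$ distinct even colors. For all $k\ge1$,
\[
r_k(\M)\le6\,(n\,\rho(\M))^{\alpha(h,k)},\qquad\text{and hence}\qquad r(\M)\le6\,(n\,\rho(\M))^{1/h}.
\]
\end{theorem}
\begin{proof}
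We may assume that $\rho(\M)<1/n$. Fix $\eps$ with $\rho(\M)<\eps<1/n$, apply Lemma~\ref{lem:legs}, and use the scales~\eqref{eq:scales} for $x=n\eps$. We show that $r_k(\M)\le6\delta$. The claims follow by letting $\eps$ tend to $\rho(\M)$, and then $k$ to infinity. We may assume that $\delta\le1/3$. Let $J$ be the largest index with $\gamma_J\le1/3$, so that $1\le J\le k$.

\textbf{Anchors:} Let $Z_0=\emptyset$, and for $1\le j\le J$, let
\[
Z_j=Z_{j-1}\cup\{s\in W\setminus Z_{j-1}\mid G_{Z_{j-1}}(s)\ge\gamma_j^{-h}\}.
\]
We call the states in $Z_j\setminus Z_{j-1}$ the \emph{anchors of rank $j$}. For $j\ge1$ and $s\in W\setminus Z_j$, we have $G_{Z_j}(s)\le G_{Z_{j-1}}(s)<\gamma_j^{-h}$. Thus~\eqref{eq:green} and~\eqref{eq:identity} give
\begin{equation}
\label{eq:kappa}
\kappa_{Z_j}(s)\le\delta/\gamma_{j+1}\qquad\text{for }0\le j\le J\text{ and }s\in W\setminus Z_j,
\end{equation}
where the case $j=0$ holds because $\gamma_1=\delta$. In particular, the probability from $s_0$ of never having a checkpoint in $Z_J$ is at most $3\delta$.

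\textbf{The color of an anchor:} Let $e_1<\dots<e_h$ be even numbers that include all even colors, and let $s$ be an anchor of rank $j$. An \emph{excursion} starts at a checkpoint in $s$. It \emph{returns} at the next checkpoint in $s$, provided that there is one and that no checkpoint in $Z_{j-1}$ comes first. By Lemma~\ref{lem:legs}, an excursion that returns has an even color.

Let $u_0=1$, and for $1\le i\le h$, let $1-u_i$ be the probability that an excursion returns with a color of at most $e_i$. Then $u_h=1/G_{Z_{j-1}}(s)\le\gamma_j^h$. Take the least $i\ge1$ with $u_i\le\gamma_j^i$, and set $c(s)=e_i$. As $u_{i-1}\ge\gamma_j^{i-1}$, the ratio $\beta=u_i/u_{i-1}$ is at most $\gamma_j$.

A \emph{round} is a sequence of consecutive excursions from $s$. It is \emph{completed} when an excursion returns with color $c(s)$, provided that all of its earlier excursions have returned with smaller colors. This happens with probability $(u_{i-1}-u_i)/u_{i-1}=1-\beta\ge2/3$. Let $y$ be the probability that the round is not completed and that there is never a checkpoint in $Z_{j-1}$. A completed round ends at a checkpoint in $s$, so $\kappa_{Z_{j-1}}(s)=y+(1-\beta)\kappa_{Z_{j-1}}(s)$. By~\eqref{eq:kappa},
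\begin{equation}
\label{eq:round}
y=\beta\,\kappa_{Z_{j-1}}(s)\le\gamma_j\cdot\delta/\gamma_j=\delta .
\end{equation}

\textbf{The goal coloring:} We divide each trace into \emph{phases}. The first phase begins at the first checkpoint in $Z_J$. A phase that begins in an anchor $s$ of rank $j$ ends at the next checkpoint in $Z_{j-1}$, if there is one, and the next phase begins there. As the ranks decrease, a trace has at most $J$ phases.

Consider a phase that begins in $s$ at time $a$ and ends at time $b\le\infty$. A time $i$ with $a<i\le b$ is a \emph{clean} time of this phase if all colors at the times $a+1,\dots,i$ are at most $c(s)$. We set $l=c(s)$ at these times. At all times that are not clean, $l$ is a fixed even number above $e_h$ and above all colors. This satisfies (G3). Since $l$ can only decrease in the first step of a phase, it also satisfies (G1).

\textbf{The goals:} We start a round when a phase begins and whenever a round is completed. The starting times of rounds are called \emph{milestones}. By~\eqref{eq:round}, given any trace that ends at a milestone, the probability that this is the last milestone is at most $\delta$.

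The \emph{candidate} of a round from $s$ is the first time after its start that is a clean time of its phase and has color $c(s)$. A completed round always has a candidate, and a candidate never comes later than the next milestone. We declare a candidate at time $i$ to be a goal if, given the trace up to time $i$, the probability that there is no milestone at any time $\ge i$ is at most $3\delta$. This depends only on the trace up to time $i$, and it satisfies (G2).

\textbf{The risk:} Condition on a trace that ends at a milestone. If the round that starts there has a candidate that is not a goal, then given the trace up to this candidate, the milestone is the last one with probability more than $3\delta$. So this case has probability at most $1/3$. Since the round is completed with probability at least $2/3$, it has a candidate that is a goal with probability at least $1/3$.

Let $X$ be the supremum, over the traces that end at a milestone, of the probability that no goal occurs strictly later. If no goal occurs, then either there is no further milestone, or the next milestone is reached without a goal and no goal follows it. Hence $X\le\delta+\frac23X$, which gives $X\le3\delta$.

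Both from $s_0$ and from every goal, there is a milestone at the current or a later time with probability at least $1-3\delta$. The risk is therefore at most $3\delta+X\le6\delta$.
\end{proof}

\subsection{A lower bound for every automaton}

We now generalize the upper branch of Figure~\ref{fig:example}. Let $d\ge1$, and let $B_0,\dots,B_d$ be nonempty finite sequences of colors whose maxima satisfy $c_0<\dots<c_d$ and $c_i\equiv i\pmod2$. We call them \emph{blocks} and write $m$ for the length of $B_0$.

\begin{definition}[Ladder]
A \emph{ladder} with parameters $\eps\in(0,1)$ and $\gamma\in(0,1]$ is a part of a parity Markov chain that consists of a row of states with the color sequence $B_0B_1\ldots B_d$. Its leftmost state is its \emph{foot}. In every state of $B_0$, the chain \emph{crashes} with probability $\eps$, which means that it enters a set of states outside of the ladder that cannot be left and in which all infinite traces are rejecting. Whenever it does not crash, it moves one state to the right, with these exceptions:
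\begin{itemize}
\item At the end of a block $B_i$ with even $i<d$, it moves right with probability $\gamma$, and to the foot otherwise.
\item At the end of $B_d$, it moves to the foot if $d$ is even, and it leaves the ladder forever if $d$ is odd.
\end{itemize}
The ladder is \emph{closed} if $d$ is even, and \emph{open} otherwise.
\end{definition}

Between two visits to the foot, a trace runs through $B_0\ldots B_i$ for some even $i$. So all infinite traces that stay in a ladder are accepting.

Let $\kappa$ be the probability, from the foot, of crashing before entering $B_d$. With $a=(1-\eps)^m$, we have $\kappa=1-a+a(1-\gamma^{\lceil d/2\rceil})\kappa$. Solving for $\kappa$ and using $1/a-1\ge m\eps$ gives
\begin{equation}
\label{eq:crash}
\kappa=\frac{1/a-1}{1/a-1+\gamma^{\lceil d/2\rceil}}\ge\frac{m\eps}{m\eps+\gamma^{\lceil d/2\rceil}} .
\end{equation}
The next lemma shows that a goal coloring must at some point commit to one block, no matter how it uses the history.

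\begin{lemma}
\label{lem:commit}
Fix a ladder in a parity Markov chain and a set of goals that has a goal coloring. Call a goal \emph{local} if it ends in the ladder. Every local goal $t_0$ is a (not necessarily proper) prefix of a local goal $t$ such that, given $t$, the probability that no further local goal occurs is at least $\gamma$ if the ladder is open, and at least $\min(\gamma,\kappa)$ if it is closed.
\end{lemma}
\begin{proof}
Among the local goals with prefix $t_0$, choose $t_1$ with the largest number of decreases of $l$ so far and, subject to this, with the largest value $\ell=l(t_1)$. Both maxima exist by (G1) and (G2). Let $T$ be the set of local goals with prefix $t_1$. By the choice of $t_1$, the goal color is constantly $\ell$ on the way from $t_1$ to any goal in $T$.

If some goal in $T$ has no proper extension in $T$, we take it as $t$ and are done. Otherwise, for $t'\in T$, let $R(t')$ be the rightmost state in which a proper extension of $t'$ in $T$ ends. Choose $t_2\in T$ such that $s=R(t_2)$ is leftmost, and let $t\in T$ be a proper extension of $t_2$ that ends in $s$. Then $R(t)$ is neither to the right nor to the left of $s$. So no local goal after $t$ ends to the right of $s$, and some local goal after $t$ ends in $s$.

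Let $B_i$ be the block that contains $s$. Every path that leads from $s$ back to $s$ visits all states of $B_0\ldots B_i$, and along one such path after $t$, the goal color is constantly $\ell$. By (G2), we have $\ell\le C(s)\le c_i$. So (G3) shows that $i$ is even, and that $\ell>c_{i-1}$ if $i>0$.

Suppose that $i<d$. With probability at least $\gamma$, the trace after $t$ keeps moving right until it either crashes or has run through $B_{i+1}$. There is no local goal on this way. None can follow a crash. None can follow $B_{i+1}$ either, because there the goal color has to exceed $c_{i+1}>\ell$.

Suppose that $i=d$, in which case the ladder is closed. As $\ell>c_{d-1}$, all goals in $T$ end in $B_d$. The trace after $t$ reaches the foot without a goal, and with probability $\kappa$, it crashes before it enters $B_d$ again.
\end{proof}

\begin{lemma}
\label{lem:closed}
Let $h\ge2$. Let $\M$ consist of a closed ladder with $d=2h-2$, $m\eps\le1$, and $\gamma=(m\eps)^{1/h}$, of its crash states, and of a (possibly empty) deterministic initial path to its foot. Then $\rho(\M)\le\eps$ and $r(\M)\ge\gamma/(1+\gamma)\ge\gamma/2$.
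\end{lemma}
\begin{proof}
Declaring all traces without a crash to be goals is sound and has risk $\eps$. Now take goals with a goal coloring and a risk of less than $1$. No goal occurs after a crash, and as the initial path is finite, some goal ends in the ladder. By~\eqref{eq:crash}, we have $\kappa\ge\gamma^h/(\gamma^h+\gamma^{h-1})=\gamma/(1+\gamma)$. The claim follows from Lemma~\ref{lem:commit}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\A$ be any deterministic parity automaton whose language has even index $h\ge2$. There is a number $n_0$, depending on $\A$, such that for all $n\ge n_0$ and $0<\eps\le1/n$, the product $\M$ of some labeled Markov chain with $\A$ has at most $n$ states and satisfies
\[
\rho(\M)\le\eps\qquad\text{and}\qquad r(\M)\ge\tfrac13(n\eps)^{1/h}.
\]
\end{theorem}
\begin{proof}
Let $d=2h-2$. Take a $(0,d)$-flower $q,w_0,\dots,w_d$ in $\A$ and a word $v$ that leads from the initial state of $\A$ to $q$. After its initial state, our chain has a path that spells $v$, followed by a row of states that spells $w_0^Nw_1\ldots w_d$. The row has the transitions of a closed ladder whose blocks correspond to $w_0^N,w_1,\dots,w_d$, with $m=N|w_0|$ and $\gamma=(m\eps)^{1/h}$.

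The crash states form a separate path that spells $w_0$ and leads into a cycle that spells $w_1$. A crash from the $i$th letter of any of the $N$ copies of $w_0$ leads to the successor of the $i$th state of this path.

The current state of the chain determines the state of $\A$, which is $q$ at the end of $v$ and of each copy of each $w_i$. So the product has as many states as the chain. In the product, the row is a closed ladder, and every infinite trace with a crash is rejecting because $c_1$ is odd.

The number of states is $m$ plus a constant that depends on $\A$. For large $n$, we can thus choose $N$ such that $m\ge n/2$ and there are at most $n$ states. Lemma~\ref{lem:closed} gives $\rho(\M)\le\eps$ and $r(\M)\ge\frac12(n\eps/2)^{1/h}\ge\frac13(n\eps)^{1/h}$.
\end{proof}

For a specification of even index $h\ge2$, an automaton with $h$ even colors attains the exponent $1/h$ by Theorem~\ref{thm:upper}, and no fixed automaton attains a larger one by Theorem~\ref{thm:lower}. The two bounds differ by a factor of $18$.

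\begin{remark}
\label{rem:plain}
Call a ladder \emph{plain} if $B_0$ consists of $m$ zeros, each other block $B_i$ consists of the single color $i$, and crashes lead to one absorbing state of color $1$. A plain closed ladder and its crash state have $m+2h-1$ states, so they give the bounds of Theorem~\ref{thm:lower} for all $n\ge4h$, with $h$ even colors. Here risk $\eps$ is also achieved with goals in even-colored states only, so the gap does not come from allowing goals in odd-colored states. As in Example~\ref{ex:main}, we can add an initial choice between the ladder and a decoy with crash probability $\gamma/3$. The optimally risk-averse policy then picks the decoy and has an expected lifetime of $1+3(m\eps)^{-1/h}$ steps, instead of at least $1/\eps$.
\end{remark}

\subsection{A lower bound for a given number of decreases}

To match the exponent $\alpha(h,k)$, we connect $k$ open ladders that run on different scales. Declaring goals in a ladder costs one decrease, and we choose the scales such that no ladder can be skipped.

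\begin{theorem}
\label{thm:lowerk}
Let $h,k\ge1$, $n\ge4hk+6$, and $0<\eps\le1/n$. There is a parity Markov chain $\M$ with at most $n$ states and colors in $\{0,\dots,2h-1\}$ such that $\rho(\M)\le\eps$ and
\[
r_k(\M)\ge\tfrac1{12}(n\eps)^{\alpha(h,k)}\ \text{ if }h\ge2,\qquad\quad r_k(\M)\ge\tfrac1{4k}(n\eps)^{\alpha(1,k)}\ \text{ if }h=1.
\]
\end{theorem}
\begin{proof}
\textbf{Construction:} The initial state has color $2h-1$. It is followed by plain open ladders $\Lambda_k,\dots,\Lambda_1$ with $d=2h-1$, in this order, each of which is entered at its foot. They share one crash state. In $\Lambda_j$, the first block has length $m_j$, and the parameters are $\eps$ and $\theta_j$. We choose $m_j$ and $\theta_j$ below. Ladder $\Lambda_1$ leads to a single state $\Lambda_0$ of color $0$, which crashes with probability $\eps$ and loops otherwise. All infinite traces without a crash are accepting, so $\rho(\M)\le\eps$.

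Let $\kappa_j$ be the probability of crashing in $\Lambda_j$ after entering it. Then $\kappa_0=1$, and by~\eqref{eq:crash},
\begin{equation}
\label{eq:kj}
\kappa_j\ge\tfrac12\min\big(1,\;m_j\eps/\theta_j^h\big)\qquad(1\le j\le k).
\end{equation}

\textbf{Counting decreases:} We claim that
\begin{equation}
\label{eq:chain}
r_k(\M)\ge\min(\theta_1\kappa_0,\;\theta_2\kappa_1,\;\dots,\;\theta_k\kappa_{k-1},\;\kappa_k).
\end{equation}
Suppose that some set of goals has a smaller risk and a goal coloring with $k$ decreases. Then no goal occurs after a crash. We show by induction on $j$ that at most $k-j$ decreases occur on any goal that ends in $\Lambda_j$. For $j=0$, this is (G1).

Let $j\ge1$, and suppose that a goal in $\Lambda_j$ has at least $k-j+1$ decreases. Extend it to a goal $t$ as in Lemma~\ref{lem:commit}. By (G2), $t$ does not end in the last state of $\Lambda_j$. Any later goal in $\Lambda_{j-1}$ has $l\le2h-2$ and comes after that state, in which $l\ge2h$. It would thus have at least $k-j+2$ decreases, so by the induction hypothesis, there is no such goal. Given $t$, with probability at least $\theta_j$, the trace leaves $\Lambda_j$ without another goal. It has then either crashed or entered $\Lambda_{j-1}$, where it crashes with probability $\kappa_{j-1}$, independently of the past. So the risk is at least $\theta_j\kappa_{j-1}$, a contradiction.

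For $j=k$, we obtain that goals in $\Lambda_k$ have no decreases. Because of the color of the initial state, there are no such goals. The probability of having no goal after $s_0$ is therefore at least $\kappa_k$. This is again a contradiction, which proves~\eqref{eq:chain}.

\textbf{Parameters for $h\ge2$:} Let $m=n-2hk-3\ge n/2$. The chain has at most $n$ states whenever $\sum_j m_j\le m+k$. Use the scales~\eqref{eq:scales} for $x=m\eps$. As $\alpha(h,k)\le1/2$, we have $\delta\ge(n\eps)^{\alpha(h,k)}/\sqrt2$, so it suffices to achieve $r_k(\M)\ge\delta/8$.

If $\tau\ge1/2$, we use a single plain closed ladder with a first block of length $m$ instead of the chain above. Lemma~\ref{lem:closed} gives $r_k(\M)\ge x^{1/h}/2=\tau^{1/h}\delta/2\ge\delta/4$.

If $\tau<1/2$, let $m_j=\lceil m/2^j\rceil$ for $1\le j\le k$, and let $\theta_j=\gamma_j/2^{j+1}$ for $1\le j\le k+1$. Then $\sum_j m_j\le m+k$. For $1\le j\le k$, using $h\ge2$, \eqref{eq:identity}, and $\sigma_j\ge j$, we get
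\[
\frac{m_j\eps}{\theta_j^h}\ge2^{j+2}\,\frac{x}{\gamma_j^h}=\frac{\delta}{\theta_{j+1}}
\qquad\text{and}\qquad
\theta_{j+1}=\frac{\delta\,\tau^{-\sigma_j}}{2^{j+2}}\ge\frac\delta4 .
\]
By~\eqref{eq:kj}, it follows that $\theta_{j+1}\kappa_j\ge\frac12\min(\theta_{j+1},\delta)\ge\delta/8$. Moreover, $\theta_1\kappa_0=\delta/4$ and $\kappa_k\ge\theta_{k+1}\kappa_k$. So~\eqref{eq:chain} gives $r_k(\M)\ge\delta/8$.

\textbf{Parameters for $h=1$:} With the same $m$, use the scales for $x=m\eps/k$, and let $m_j=\lceil m/k\rceil$ and $\theta_j=\gamma_j$. By~\eqref{eq:kj} and~\eqref{eq:identity}, we have $\kappa_j\ge\delta/(2\gamma_{j+1})$. So~\eqref{eq:chain} gives $r_k(\M)\ge\delta/2\ge(n\eps)^{\alpha(1,k)}/(4k)$.
\end{proof}

\begin{remark}
Few decreases suffice for the best worst-case guarantee. If $h\ge2$, $k\ge1$, $0<x=n\rho(\M)<1$, and $h^k\ge\log_2(1/x)$, then $\tau\ge1/2$, and Theorem~\ref{thm:upper} gives $r_k(\M)\le6\tau^{-1/h}x^{1/h}\le9x^{1/h}$.
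\end{remark}

\section{Computing Policies without Goal Colors}

In the proof of Theorem~\ref{thm:upper}, the root appears when an anchor has to select one of the $h$ even colors with which its excursions return. Soundness does not require this choice, as we can count every return with an even color as a goal. In this section, all transition probabilities are rational.

\subsection{Approximation within a factor of $n$}

Let $Z\subseteq S$ and $s\in S\setminus Z$. A path from $s$ with at least one step is \emph{$Z$-successful} if it ends in $Z$, or if it ends in $s$ and has an even color. Let $\varphi_Z(s)$ be the least probability, over all policies started in $s$, that no prefix of the trace is $Z$-successful. This is a reachability problem in the MDP that additionally stores the color of the path so far. So $\varphi_Z(s)$ and a finite-state policy that attains it can be computed in polynomial time.

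\begin{algorithm}
\begin{algorithmic}[1]
\State $Z\gets\emptyset$, \ $R\gets0$
\While{$s_0\notin Z$}
\State choose $s\in S\setminus Z$ with the least value $\varphi_Z(s)$, and a policy $f_s$ that attains it
\State $Y_s\gets Z$, \ $R\gets\max(R,\varphi_Z(s))$, \ $Z\gets Z\cup\{s\}$
\EndWhile
\State \Return $R$ and the pairs $(f_s,Y_s)$ for $s\in Z$
\end{algorithmic}
\caption{Computing a sound labeled policy.}
\label{alg:sound}
\end{algorithm}

The output of Algorithm~\ref{alg:sound} describes the following labeled policy. Beginning with $s=s_0$, it runs $f_s$ until the path since the start of $f_s$ is $Y_s$-successful. It then declares a goal and repeats this with the current state as $s$.

\begin{theorem}
\label{thm:algorithm}
For a parity MDP $\M$ with $n$ states and rational probabilities, Algorithm~\ref{alg:sound} runs in polynomial time and yields a sound finite-state labeled policy with risk at most $R$, where $\rho(\M)\le R\le n\,\rho(\M)$.
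\end{theorem}
\begin{proof}
The algorithm solves at most $n^2$ reachability problems, and the risk is at most $R$ by construction. From one goal to the next, the state $s$ either stays the same or is replaced by a state that was added to $Z$ earlier. On a trace with infinitely many goals, it is thus eventually constant. From then on, all paths between consecutive goals have even colors, so the trace is accepting. This proves soundness and $\rho(\M)\le R$.

The remaining inequality is trivial if $\rho(\M)=1$. Otherwise, let $\rho(\M)<\eps<1$. It suffices to show that whenever $s_0\notin Z$, some $s\notin Z$ has $\varphi_Z(s)\le n\eps$. Apply Lemma~\ref{lem:legs}, and let $Z'=Z\cap W$. The set $W\setminus Z'$ contains $s_0$. Choose $s$ in it such that $G_{Z'}(s)$ is maximal. Let $\psi$ be the probability that the base policy, started in $s$, has no later checkpoint in $Z'\cup\{s\}$. By Lemma~\ref{lem:legs}, the path to any such checkpoint is $Z$-successful, so $\varphi_Z(s)\le\psi$.

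If $G_{Z'}(s)=\infty$, then $\psi=0$. Otherwise, $\kappa_{Z'}(s)=\psi+(1-1/G_{Z'}(s))\,\kappa_{Z'}(s)$. Together with~\eqref{eq:green}, this gives
\[
\psi\,G_{Z'}(s)=\kappa_{Z'}(s)\le n\eps\,G_{Z'}(s),
\]
and hence $\psi\le n\eps$.
\end{proof}

\subsection{Hardness of better approximation}

\begin{theorem}
\label{thm:hard}
Fix $0<\eta\le1$. Suppose that a polynomial-time algorithm computes a number between $\rho(\M)$ and $n^{1-\eta}\rho(\M)$ for every parity MDP $\M$ with $n$ states, rational probabilities, and any number of colors. Then parity games can be solved in polynomial time.
\end{theorem}
\begin{proof}
Take a parity game with $v$ vertices. As usual, we can assume that each vertex has one or two successors. Let $L=(7v)^{\lceil1/\eta\rceil}$. We replace each vertex by a \emph{corridor}, which is a path of $L$ states with the color of the vertex. Each of these states leads to an absorbing crash state of color $1$ with probability $1/L$. If no crash occurs, the last state of a corridor leads to the first state of the corridor of a successor vertex. The successor is chosen by the policy at vertices of Even, and uniformly at random at vertices of Odd. The MDP $\M$ starts at the beginning of the corridor of the initial vertex and has $n=vL+1$ states.

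If Even wins, we follow her winning strategy and declare all traces without a crash to be goals. Thus $\rho(\M)\le1/L$, and the algorithm returns at most $n^{1-\eta}/L\le2vL^{-\eta}\le2/7<0.3$.

If Odd wins, we claim that $\rho(\M)\ge0.3$. Suppose that a sound policy has a smaller risk. It has no goals after a crash. Fix a positional winning strategy of Odd, and call a trace \emph{consistent} if it has no crash and its random choices of successors follow this strategy. Let $t$ be $s_0$ or a consistent goal. It has a unique consistent extension $t'$ to the last state of the next corridor. Given $t$, the probability of following $t'$ up to some state and crashing from that state is at least
\[
\tfrac12\big(1-(1-1/L)^L\big)\ge\tfrac12(1-1/e)>0.3 .
\]
Hence some prefix of $t'$ that properly extends $t$ is a goal. Repeating this argument gives an infinite consistent trace with infinitely many goals. This trace is rejecting, which contradicts soundness. So comparing the output of the algorithm with $0.3$ decides the game.
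\end{proof}

\section{Conclusion}

We have determined how much risk goal colors can add. For a specification of even index $h\ge2$, they can turn a risk of $\eps\le 1/n$ into one of order $(n\eps)^{1/h}$, whichever deterministic parity automaton is fixed for it. An automaton with $h$ even colors never does worse than this. Limiting the number of decreases to $k$ changes the worst-case exponent for parity MDPs with $h$ even colors to $\alpha(h,k)$. Without goal colors, a risk of at most $n\eps$ can be achieved in polynomial time, and a polynomial improvement of the factor $n$ would require a polynomial-time algorithm for parity games.

Our bounds concern the worst case. It remains to be seen how large the gap is in robot control scenarios such as those of~\cite{EMT}, and which approximation factors between $n^{1-\eta}$ and $n$ can be achieved in polynomial time.

\end{document}
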